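# Singular Values and Parallel Acquisition: A Sharp Universal Restricted Isometry Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel acquisition, $C$ sensors measure one signal, each through its own profile matrix. Known guarantees that hold in every sparsity basis multiply the single-sensor measurement count by a power of the largest profile norm. We replace this product by an explicit function of the singular values of the profiles, which can be smaller by a factor of order $C$. The new condition gives the restricted isometry property for all independent, isotropic, subgaussian measurement vectors. For Gaussian sensing, fixed distortion and failure probability at most $1/(2C)$, it is also necessary up to a constant for *every* family of profiles, provided the sparsity is at least about $\log C\,(\log\log C)^2$. For smaller sparsity the gap is at most of order $(\log\log C)^2$. We illustrate the result with diagonal and circulant profiles.

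## I. Introduction

A single subgaussian sensor can recover all $s$-sparse signals $x\in\mathbb R^N$ from about $s\log(\mathrm eN/s)$ measurements, in any given orthonormal basis. In parallel acquisition [1], the $m$ measurements are shared among $C$ sensors:

$$
y=Ax+\xi,\qquad A=\frac1{\sqrt m}\begin{bmatrix}\tilde A_1H_1\\ \vdots\\ \tilde A_CH_C\end{bmatrix}.\tag{1}
$$

The matrices $\tilde A_c\in\mathbb R^{m/C\times N}$ are random, the *sensor profiles* $H_c\in\mathbb R^{N\times N}$ are fixed, and $\|\xi\|_2\le\eta$. The signal is reconstructed by solving

$$
\min_z\|z\|_1\quad\text{subject to}\quad\|Az-y\|_2\le\eta.\tag{2}
$$

We ask how large $m$ must be so that, for each orthogonal matrix $U$, the matrix $AU$ has the restricted isometry property (RIP) with high probability. Such a guarantee is called *universal*.

### A. Applications

Diagonal profiles describe coil sensitivities in parallel MRI, and circulant profiles arise in multi-view imaging [1]. Block-diagonal sensing [4] is also a special case of (1). A sensor may have a high gain on a few pixels or frequencies and a moderate gain elsewhere. A guarantee based on the norm of $H_c$ treats it as if the gain were high everywhere.

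### B. Contributions

Let $\lambda_{c,1}\ge\dots\ge\lambda_{c,N}$ be the eigenvalues of $H_c^TH_c$, and put $\Xi=\max_c\lambda_{c,1}$. For independent sensors, the main theorem of Chun, Li and Adcock [2] gives the RIP with constant $\delta$ and probability $1-\epsilon$ when

$$
m\gtrsim\delta^{-2}\cdot\Xi^2\cdot\big(s\log(2N/s)+\log(2/\epsilon)\big).
$$

Chun and Adcock [3, Thm. 2.6] reduced $\Xi^2$ to $\Xi$ for matrices $\tilde A_c$ with independent entries. To our knowledge this is the best universal guarantee so far. Their basis-dependent guarantee [3, Thm. 2.5], which extends [4], has more logarithmic factors and a coherence parameter whose maximum over $U$ is again $\Xi$.

We show that the universal RIP is governed by

$$
\Psi_s=\max_{c=1,\dots,C}\Big\{\sum_{j\le s}\lambda_{c,j}+s\max_{s\le j\le N}\lambda_{c,j}\log(\mathrm ej/s)\Big\}.\tag{3}
$$

Put $\kappa=\log(2C)(\log\log(16C))^2$, and suppose that

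$$
\epsilon\le1/(2\Xi),\qquad s+\log(1/\epsilon)\ge\kappa.\tag{4}
$$

Then, for fixed $\delta$, the condition

$$
m\gtrsim\Psi_s+\Xi\log(1/\epsilon)\tag{5}
$$

is sufficient in the model of [2] (Theorem 7). It is also necessary for Gaussian sensing, whatever the profiles (Theorem 9). Both theorems are stated without assuming (4).

The main new step is Lemma 6. It shows that chaining over the sparse vectors in the maximum of $C$ unrelated Euclidean seminorms costs essentially no more than the worst basis costs for one of them. Section II prepares for it by adapting existing probabilistic methods, which are credited there.

### C. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $e_j$ for the canonical basis vectors. The letter $K$ and the symbols $\lesssim,\gtrsim,\asymp$ involve absolute constants only. The vectors $g,g_i,g_i'$ are standard Gaussian, and distinct ones are independent.

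The set of $s$-sparse vectors of norm at most one is $\Sigma_s$, and

$$
\delta_s(A)=\sup_{x\in\Sigma_s}\big|\|Ax\|^2-\|x\|^2\big|.
$$

We put $\Xi_s=\max_c\lambda_{c,s+1}$, with $\lambda_{c,N+1}=0$. Note that $\Xi_s\le\min\{\Xi,\Psi_s/s\}$. Finally,

$$
\gamma_2(T,d)=\inf\sup_{x\in T}\sum_{n\ge0}2^{n/2}d(x,T_n),
$$

where the infimum is over sets $T_n\subseteq T$ with $|T_0|=1$ and $|T_n|\le2^{2^n}$.

## II. Distinct sampling and general signal sets: A deviation inequality

### A. Setup

We use the model of [2]. The rows $a_1,\dots,a_m$ of $\tilde A_1,\dots,\tilde A_C$ are independent, satisfy $\mathbb E a_ia_i^T=I$, and obey

$$
\mathbb E\exp\langle a_i,x\rangle\le\exp(\alpha\|x\|^2),\qquad x\in\mathbb R^N.\tag{6}
$$

In particular they are centred and $\alpha\ge1/2$. Entries within a row may be dependent. The profiles satisfy the joint isometry condition

$$
C^{-1}\sum_{c=1}^CH_c^TH_c=I,\tag{7}
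$$

so $1\le\Xi\le C\le m$. A subscript $i$ on a profile refers to the sensor that takes measurement $i$. Thus $\sum_{i=1}^mH_i^TH_i=mI$.

Besides standard concentration inequalities, we use three known results.

**(F1)** Krahmer, Mendelson and Rauhut [5, Thm. 3.1], in integrated form. Let $\mathcal W$ be a bounded set of matrices containing $0$, with Frobenius norms at most $f$, and let $\gamma=\gamma_2(\mathcal W,\|\cdot\|)$. Then

$$
\mathbb E\sup_{W\in\mathcal W}\big|\|Wg\|^2-\|W\|_F^2\big|\lesssim\gamma^2+\gamma f.
$$

Consequently $\mathbb E\sup_W\|Wg\|\lesssim f+\gamma$.

**(F2)** The majorizing measure theorem [6, Thm. 2.10.1]. For bounded $T\subset\mathbb R^N$ and $M\succeq0$, there are partitions $\mathcal A_n$ of $T$ into at most $2^{2^n}$ cells such that

$$
\sup_{x\in T}\sum_{n\ge0}2^{n/2}\Delta_n(x)\lesssim\mathbb E\sup_{x\in T}\langle g,M^{1/2}x\rangle.
$$

Here $\Delta_n(x)$ is the diameter, in the seminorm $\|M^{1/2}\cdot\|$, of the cell of $\mathcal A_n$ containing $x$.

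**(F3)** Suppose that $a$ takes finitely many values and satisfies (6). Then $b=a/(K\sqrt\alpha)$ can be coupled with $g$ so that

$$
\mathbb E[g\mid b]=b,\qquad \operatorname{Cov}(g\mid b)\preceq I.
$$

Indeed, $2b$ is dominated by $g$ in convex order by van Handel's theorem [7, Thm. 1.1]. Hua, Song and Tudose [8, Prop. 3.3] then provide a martingale coupling in which the law of $g$ given $b$ has a log-concave density with respect to Gaussian measure. The covariance bound follows from the Brascamp–Lieb inequality.

### B. Reduction to Gaussian sensing

Fix a subset $T$ of the unit ball with $0\in T$. For a sequence of $N\times N$ matrices $(S_i)_{i\le m}$, define the seminorm

$$
\Phi(S_i)=\sup_{x\in T}\Big|\sum_{i=1}^m\langle S_iH_ix,H_ix\rangle\Big|,
$$

and put $D=\mathbb E\Phi(g_ig_i'^T)$. By (7),

$$
m\sup_{x\in T}\big|\|Ax\|^2-\|x\|^2\big|=\Phi(a_ia_i^T-I).
$$

The next lemma combines (F3) with Maurer's proof of the vector contraction inequality [9]. Martingale couplings were applied to polynomial moments of subgaussian vectors in [10].

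**Lemma 1 (Gaussian comparison).** *For $q\ge1$,*

$$
\|\Phi(a_ia_i^T-I)\|_{L_q}\lesssim\alpha\big(D+\sqrt{q\Xi m}+q\Xi\big).
$$

*Proof.* Conditioning $a_i$ on a finite $\sigma$-algebra preserves (6). By martingale convergence and Fatou's lemma, it suffices to bound $\Phi(a_ia_i^T-\mathbb Ea_ia_i^T)$ for independent, finitely supported $a_i$ satisfying (6).

Apply (F3) independently to each row, and put $S_i=\operatorname{Cov}(g_i\mid b_i)$. Then

$$
b_ib_i^T-\mathbb Eb_ib_i^T=\mathbb E[g_ig_i^T-I\mid b_i]-(S_i-\mathbb ES_i).
$$

Jensen's inequality and symmetrization with independent signs $\varepsilon_i$ give

$$
\|\Phi(b_ib_i^T-\mathbb Eb_ib_i^T)\|_{L_q}\le\|\Phi(g_ig_i^T-I)\|_{L_q}+2\|\Phi(\varepsilon_iS_i)\|_{L_q}.\tag{8}
$$

For the first term, the independence of $g_i+g_i'$ and $g_i-g_i'$ yields

$$
\|\Phi(g_ig_i^T-I)\|_{L_q}\le\|\Phi(g_ig_i^T-g_i'g_i'^T)\|_{L_q}=2\|\Phi(g_ig_i'^T)\|_{L_q}.
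$$

Let $\omega(g)=\sup_{x\in T}(\sum_i\langle g_i,H_ix\rangle^2)^{1/2}$. This function is $\sqrt\Xi$-Lipschitz, and the last display with $q=1$ gives $\mathbb E\omega^2\le m+2D$. Moreover, $\Phi(g_ig_i'^T)$ is $\sqrt\Xi\,\omega(g)$-Lipschitz in $g'$, and likewise with $g$ and $g'$ exchanged. Gaussian concentration, first in $g'$ and then in $g$, gives

$$
\|\Phi(g_ig_i'^T)\|_{L_q}\le D+K\sqrt{q\Xi}\,\|\omega\|_{L_q}\lesssim D+\sqrt{q\Xi m}+q\Xi.
$$

For the second term, condition on the $S_i$. The function $\Phi(\varepsilon_iS_i)$ is convex in $\varepsilon$, with Lipschitz constant at most $\sup_x(\sum_i\|H_ix\|^4)^{1/2}\le\sqrt{\Xi m}$. By Talagrand's concentration inequality for signs, it remains to prove that $\mathbb E_\varepsilon\Phi(\varepsilon_iS_i)\lesssim D$.

Fix $i$. For $t=(\pm,x)$ with $x\in T$, put

$$
M_t=\pm H_ix(H_ix)^T,\qquad\psi(t)=\operatorname{tr}(S_iM_t),\qquad\phi(t)=Kg_i^TM_tg_i'.
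$$

Since $M_t-M_{t'}$ has rank at most two,

$$
|\psi(t)-\psi(t')|\le\sqrt2\,\|M_t-M_{t'}\|_F\le\mathbb E|\phi(t)-\phi(t')|.
$$

Hence, for every bounded function $f$,

$$
\begin{aligned}
2\,\mathbb E\sup_t(f+\varepsilon_i\psi)&=\sup_{t,t'}\{f(t)+f(t')+\psi(t)-\psi(t')\}\\
&\le\mathbb E\sup_{t,t'}\{f(t)+f(t')+|\phi(t)-\phi(t')|\}=2\,\mathbb E\sup_t(f+\phi).
\end{aligned}
$$

The last step uses the symmetry between $t$ and $t'$ and the symmetry of the law of $\phi$. Replacing the $m$ summands one at a time gives $\mathbb E_\varepsilon\Phi(\varepsilon_iS_i)\le KD$. The lemma now follows from (8). ∎

### C. The large singular values

Fix $0\le r\le N$. Write $H_c=B_c+R_c$, where $B_c$ consists of the first $r$ terms of a singular value decomposition of $H_c$. Then $B_c^TB_c+R_c^TR_c=H_c^TH_c$. Define

$$
F=\max_c\sum_{j\le r}\lambda_{c,j},\qquad\Lambda_0=F+\Xi\log(2\Xi),\qquad\|x\|_*=\max_c\|R_cx\|.
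$$

Let $Y$ be the $m\times N$ matrix with rows $g_i^TB_i$. For a matrix $V$ with columns $v_1,\dots,v_m$, put

$$
\mu(V)^2=\Big\|\sum_i\|v_i\|^2H_i^TH_i\Big\|+\|V\|_F^2.
$$

We bound $VY$ with creation and annihilation operators, an approach to matrix moments developed in [11]. For earlier norm bounds with independent entries or rows, see [12] and [13, Cor. 2.4].

**Lemma 2 (Large singular values).** *For every fixed $V$,*

$$
\mathbb E\|VY\|^2\lesssim\mu(V)^2+\Lambda_0\|V\|^2.
$$

*Moreover, $\mathbb E\|Y\|^2\lesssim m+\Lambda_0$ and $\mathbb E\mu(Y^T)^2\lesssim m\Lambda_0$.*

*Proof.* Write $X=VY=\sum_k\zeta_kG_k$, where $k=(i,a)$, $\zeta_k$ is entry $a$ of $g_i$, and $G_k=v_ie_a^TB_i$. Both

$$
\sum_kG_k^TG_k=\sum_i\|v_i\|^2B_i^TB_i\quad\text{and}\quad\sum_kG_kG_k^T=\sum_i\|B_i\|_F^2v_iv_i^T
$$

have norm at most $\nu=\mu(V)^2+F\|V\|^2$.

Given vectors $u_k$ of the appropriate dimension, let $U_i$ have columns $u_{(i,1)},\dots,u_{(i,N)}$. Direct expansion gives

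$$
\begin{aligned}
\sum_{k,l}\langle G_ku_l,G_lu_k\rangle&=\Big\langle\sum_iv_i\otimes(U_iB_i)^T,\ \sum_jv_j\otimes U_jB_j\Big\rangle,\\
\sum_{k,l}\langle G_k^Tu_l,G_l^Tu_k\rangle&=\sum_{i,j}\langle B_i^TU_i^Tv_j,\ B_j^TU_j^Tv_i\rangle.
\end{aligned}
$$

By Cauchy–Schwarz, each is at most $\tau\sum_k\|u_k\|^2$, where $\tau=\Xi\|V\|^2$.

In Gaussian $L_2$, multiplication by $\zeta_k$ equals $\partial_k+\partial_k^*$, and $\partial_k\partial_l^*=\delta_{kl}+\partial_l^*\partial_k$. Let $f$ be a vector-valued polynomial of degree at most $p$. Its Hermite expansion shows that $\sum_k\mathbb E\|\partial_kf\|^2\le p\,\mathbb E\|f\|^2$. Therefore

$$
\mathbb E\Big\|\sum_kG_k\partial_k^*f\Big\|^2=\sum_k\mathbb E\|G_kf\|^2+\sum_{k,l}\mathbb E\langle G_k\partial_lf,G_l\partial_kf\rangle\le(\nu+p\tau)\,\mathbb E\|f\|^2.
$$

The same bound holds with $G_k^T$ in place of $G_k$. By duality it also holds for $\sum_kG_k\partial_k$ and $\sum_kG_k^T\partial_k$, since these operators do not raise the degree. So multiplying $f$ by $X$ or $X^T$ increases its squared $L_2$ norm by a factor of at most $\beta=4(\nu+p\tau)$.

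Apply this $p-1$ times to each $Xe_j$, alternating $X^T$ and $X$. We obtain

$$
\mathbb E\operatorname{tr}(X^TX)^p\le\beta^{p-1}\mathbb E\|X\|_F^2\le\beta^{p-1}F\|V\|_F^2\le F\beta^p.
$$

Take $p=\lceil\log(2+F)\rceil$. Then $\mathbb E\|X\|^2\le\mathrm e\beta$ and

$$
p\,\Xi\lesssim\Xi\log(2\Xi)+\Xi\log(1+F/\Xi)\le\Lambda_0.
$$

This proves the first claim. The second is the case $V=I$, for which $\mu(V)^2=2m$.

For the third, take $v_i=B_i^Tg_i$. Gaussian concentration gives $\mathbb P(\|v_i\|^2>2F+4\Xi t)\le\mathrm e^{-t}$. Integrating over $t\ge\log\Xi$ shows that $\mathbb E(\|v_i\|^2-4\Lambda_0)_+\le4$. Hence $\mathbb E\mu(Y^T)^2\le4m\Lambda_0+4m\Xi+mF\lesssim m\Lambda_0$. ∎

### D. Deviation inequality

**Proposition 3 (Deviation on a general set).** *Let $0<\epsilon<1$, $\gamma=\gamma_2(T,\|\cdot\|_*)$ and $\Lambda=F+\gamma^2+\Xi\log(2\Xi/\epsilon)$. With probability at least $1-\epsilon$,*

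$$
\sup_{x\in T}\big|\|Ax\|^2-\|x\|^2\big|\lesssim\alpha\Big(\sqrt{\Lambda/m}+\Lambda/m\Big).
$$

*Proof.* Let $Z$ have rows $g_i^TR_i$, and define $Y',Z'$ from the $g_i'$. Expanding $\langle(Y+Z)x,(Y'+Z')x\rangle$ gives

$$
D\le\mathbb E\|Y'^TY\|+2\,\mathbb E\sup_{x\in T}\|Y'^TZx\|+\mathbb E\sup_{x\in T}|\langle Zx,Z'x\rangle|.
$$

By Lemma 2, applied conditionally with $V=Y'^T$, the first term is $\lesssim\sqrt{m\Lambda_0}+\Lambda_0$.

Next write $Zx=W_xg$, where $g=(g_1,\dots,g_m)$ and $W_x$ is block diagonal with blocks $(R_ix)^T$. The map $x\mapsto W_x$ is linear, and for $x\in T$,

$$
\|W_x\|=\|x\|_*,\qquad\|W_x\|_F^2\le m,\qquad\|VW_x\|_F^2=\sum_i\|v_i\|^2\|R_ix\|^2\le\mu(V)^2.
$$

By (F1) and Lemma 2, the second term is

$$
\lesssim\mathbb E\mu(Y'^T)+\gamma\,\mathbb E\|Y'\|\lesssim\sqrt{m\Lambda_0}+\gamma\sqrt{m+\Lambda_0}.
$$

For the third term, $2\langle Zx,Z'x\rangle=\|Z_+x\|^2-\|Z_-x\|^2$, where $Z_\pm=(Z\pm Z')/\sqrt2$ have the law of $Z$. So (F1) bounds this term by $K(\gamma^2+\gamma\sqrt m)$.

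Altogether $D\lesssim\sqrt{m\Lambda}+\Lambda$. Lemma 1 with $q=\log(\mathrm e/\epsilon)$ and Markov's inequality finish the proof. ∎

**Remark 4 (Other signal models).** Suppose that $\mathbb E\sup_{x\in T}\langle g,x\rangle\le\sqrt k$ for an integer $1\le k\le N$, and take $r=k$. Then $\|x\|_*\le\sqrt{F/k}\,\|x\|$, so $\gamma^2\lesssim F$ by (F2). Thus the deviation on $T$ is at most $\delta\in(0,1)$, with probability at least $1-\epsilon$, once

$$
m\gtrsim\alpha^2\delta^{-2}\Big(\max_c\sum_{j\le k}\lambda_{c,j}+\Xi\log(2\Xi/\epsilon)\Big).
$$

For sparse vectors this can lose a logarithmic factor, which the next section removes.

## III. Distinct sampling and sparse vectors: Universal recovery

### A. Chaining for all sensors at once

From now on $T=\Sigma_s$ and $r=s$. We first need a packing bound that does not involve $N$. Its proof counts by random sampling, in the manner of Clarkson and Shor [14].

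**Lemma 5 (Projected sparse vectors).** *Let $Q$ be an orthogonal projection of rank at most $d$, where $d\ge s$, and let $0<t\le1$. If $x_1,\dots,x_J\in\Sigma_s$ satisfy $\|Q(x_a-x_b)\|>t$ for $a\ne b$, then*

$$
\log J\lesssim s\log\frac{2d}{st}.
$$

*Proof.* Form $\Omega\subseteq\{1,\dots,N\}$ by keeping each index independently with probability $p=st^2/d$. Let $S_a$ be the support of $x_a$. Call $a$ *good* if

$$
S_a\subseteq\Omega\qquad\text{and}\qquad\sum_{j\in\Omega\setminus S_a}\|Qe_j\|^2\le2st^2.
$$

These two events are independent, and the sum has mean at most $pd=st^2$. So the expected number of good indices is at least $Jp^s/2$.

Fix $\Omega$ for which some $a$ is good, and let $P_\Omega$ be the coordinate projection. Then $QP_\Omega$ is a matrix of rank at most $s$ plus a matrix of squared Frobenius norm at most $2st^2$. It therefore has at most $33s$ singular values above $t/4$. Truncating its singular value decomposition gives a contraction $G$ of rank at most $33s$ with $\|G-QP_\Omega\|\le t/4$.

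The points $Gx_b$ with $b$ good are $t/2$-separated and lie in a unit ball of dimension at most $33s$. By a volume comparison, there are at most $(5/t)^{33s}$ of them. Hence $J\le2p^{-s}(5/t)^{33s}$. ∎

The profiles need not share any singular vectors. To handle this, we attach to each signal a few sensors that capture it at each spectral level. They are chosen by an energy-increment argument like that of Frieze and Kannan [15]. On signals with the same choices, $\|\cdot\|_*$ is controlled by a single Euclidean seminorm, up to errors that are summable along the chain.

**Lemma 6 (Simultaneous chaining).** *We have $\gamma_2(\Sigma_s,\|\cdot\|_*)^2\lesssim\Psi_s+\kappa\,\Xi_s$.*

*Proof.* The claim is trivial if $\Xi_s=0$. We will not use (7), so we may rescale to have $\Xi_s=1$. Put $u=\Psi_s+\kappa$ and $\rho=u/s\ge1$. We must show that $\gamma_2\lesssim\sqrt u$.

*Step 1: spectral levels.* For $l\ge1$, let $P_{c,l}$ be the spectral projection of $R_c^TR_c$ for the eigenvalues above $2^{-l}$. These projections increase with $l$. Since $\|R_c\|\le1$, and by (3),

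$$
R_c^TR_c\preceq\sum_{l\ge1}2^{-l}P_{c,l},\qquad\operatorname{rank}P_{c,l}\le s\exp(\rho2^l).\tag{9}
$$

Let $L$ be the least positive integer with $2^L\ge\log C$. Set

$$
\theta_l=\max\{2^{-l/2},1/L\}\quad(l<L),\qquad\theta_l=0\quad(l\ge L).
$$

This sequence is nonincreasing, and $\sum_l\theta_l\le4$.

*Step 2: subspaces adapted to a signal.* Fix $x\in\Sigma_s$, and write $P_E$ for the orthogonal projection onto a subspace $E$. To *refine $E$ at level $l$ with tolerance $t$*, repeat the following step as long as possible: take the least $c$ with $\|P_{c,l}(x-P_Ex)\|>t$, and add the range of $P_{c,l}$ to $E$. Each step lowers $\operatorname{dist}(x,E)^2$ by more than $t^2$.

Start from $E_0=\{0\}$. For $1\le l<L$, define two subspaces.

- Obtain $E_l$ by refining $E_{l-1}$ at level $l$ with tolerance $\theta_l$. Building $E_1,\dots,E_l$ takes at most $\theta_l^{-2}=\min\{2^l,L^2\}$ steps in total.
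- Obtain $E_l'$ by refining $\{0\}$ at level $l$ with tolerance $2^{-l/2}\theta_l$. This takes at most $\min\{4^l,2^lL^2\}$ steps.

For $l\ge L$, let $E_l=E_l'$ be the span of the ranges of $P_{1,l},\dots,P_{C,l}$. The spaces $E_l$ increase with $l$.

Let $Q_l,Q_l'$ be the projections onto $E_l,E_l'$. For all $c$ and $l$,

$$
\|P_{c,l}(I-Q_l)x\|\le\theta_l,\qquad\|P_{c,l}(I-Q_l')x\|\le2^{-l/2}\theta_l.\tag{10}
$$

We have $4^l\le\exp(2^l)$ for all $l$, and $C\le\exp(2^l)$ for $l\ge L$. So (9) gives

$$
\operatorname{rank}Q_l,\ \operatorname{rank}Q_l'\le s\exp(2\rho2^l).\tag{11}
$$

As $x$ varies, the whole sequence $(E_l)_{l\ge1}$ takes at most $(1+CL)^{L^2}\le\exp(Ku)$ values. For each $k$, the space $E_k'$ takes at most $(1+C)^{2^kL^2}\le\exp(Ku2^k)$ values.

*Step 3: one Euclidean seminorm.* Fix a sequence $(E_l)$, and put $M=\sum_{l\ge1}2^{-l}Q_l\preceq I$. We claim that

$$
\mathbb E\sup_{x\in\Sigma_s}\langle g,M^{1/2}x\rangle\lesssim\sqrt u.\tag{12}
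$$

Since $M\preceq Q_l+2^{-l}I$, the number of indices $j$ with $M_{jj}>2^{1-l}$ is at most

$$
2^l\operatorname{rank}Q_l\le s\exp(3\rho2^l).
$$

Let $z=M^{1/2}g$. If $l\ge2$ and $2^{1-l}<M_{jj}\le2^{2-l}$, the Gaussian tail bound gives $\mathbb E(z_j^2-32\rho)_+\le2\exp(-4\rho2^l)$. Therefore

$$
\mathbb E\max_{|S|=s}\sum_{j\in S}z_j^2\le32\rho s+\sum_j\mathbb E(z_j^2-32\rho)_+\le32u+2s\sum_{l\ge2}\exp(-\rho2^l)\lesssim u.
$$

This proves (12).

*Step 4: the partitions.* Divide $\Sigma_s$ into classes according to the sequence $(E_l)$. On each class apply (F2) with the corresponding $M$, obtaining partitions $\mathcal A_n$ and diameters $\Delta_n(x)$. Put $n_0=\lceil\log_2u\rceil$. By (12), every $x\in\Sigma_s$ satisfies

$$
\sum_{k\ge1}\sqrt{u2^k}\,\Delta_{n_0+k}(x)\lesssim\sqrt u.\tag{13}
$$

For $k\ge1$, form a partition $\mathcal C_k$ of $\Sigma_s$ as follows. Split each class by $\mathcal A_{n_0+k}$, then by the value of $E_k'$, and finally into cells of diameter at most $2^{1-k}$ in the seminorm $\|Q_k'\cdot\|$. By (11) and Lemma 5, applied to a maximal $2^{-k}$-separated set, the last split needs at most $\exp(Ku2^k)$ cells. With the counts from Step 2, this gives $\log|\mathcal C_k|\lesssim u2^k$.

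Let $x,x'$ lie in one cell of $\mathcal C_k$, and put $w=x-x'$. They share $Q_k'$ and every $Q_l$. By (9) and (10), for each $c$,

$$
\begin{aligned}
\|R_cw\|&\le\|P_{c,k}w\|+\Big(\sum_{l>k}2^{-l}\|P_{c,l}w\|^2\Big)^{1/2}\\
&\le\|Q_k'w\|+2^{1-k/2}\theta_k+\Big(\sum_{l>k}2^{-l}(\|Q_lw\|+2\theta_k)^2\Big)^{1/2}\\
&\le2^{1-k}+2^{2-k/2}\theta_k+\Delta_{n_0+k}(x).
\end{aligned}\tag{14}
$$

Choose $n_1$ with $2^{n_1}\asymp u$ and $|\mathcal C_k|\le2^{2^{n_1+k}}$ for all $k\ge1$. Let $T_n=\{0\}$ for $n\le n_1$, and let $T_{n_1+k}$ contain one point from each cell of $\mathcal C_k$. Since $\|x\|_*\le1$ on $\Sigma_s$, (13) and (14) yield

$$
\gamma_2(\Sigma_s,\|\cdot\|_*)\lesssim\sqrt u+\sqrt u\sum_{k\ge1}\big(2^{-k/2}+\theta_k\big)\lesssim\sqrt u.\qquad∎
$$

### B. Uniform recovery guarantee

**Theorem 7 (Universal RIP from the singular values).** *Let $A$ be as in §II-A, $1\le s\le N$ and $0<\delta,\epsilon<1$. Suppose that*

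$$
m\gtrsim\alpha^2\cdot\delta^{-2}\cdot\big(\Psi_s+\Xi\log(2\Xi/\epsilon)+\kappa\,\Xi_s\big).\tag{15}
$$

*Then, for each orthogonal matrix $U$, we have $\delta_s(AU)<\delta$ with probability at least $1-\epsilon$. Under (4), it suffices that*

$$
m\gtrsim\alpha^2\cdot\delta^{-2}\cdot\big(\Psi_s+\Xi\log(1/\epsilon)\big).
$$

*Proof.* Replacing $H_c$ by $H_cU$ preserves (7) and the $\lambda_{c,j}$, so we may take $U=I$. Apply Proposition 3 with $T=\Sigma_s$ and $r=s$. We have $F\le\Psi_s$, and Lemma 6 bounds $\gamma^2$. Since $\alpha\ge1/2$, condition (15) makes the deviation smaller than $\delta$.

Under (4), we have $\log(2\Xi/\epsilon)\le2\log(1/\epsilon)$ and

$$
\kappa\,\Xi_s\le s\,\Xi_s+\Xi\log(1/\epsilon)\le\Psi_s+\Xi\log(1/\epsilon).\qquad∎
$$

**Remark 8 (Stable and robust recovery).** Apply the theorem with $2s\le N$ in place of $s$ and with $\delta=1/2$. By [16, Thm. 6.12], with probability at least $1-\epsilon$, every $x$ and every minimizer $\hat x$ of (2) satisfy

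$$
\|x-\hat x\|\lesssim s^{-1/2}\min_{z\ s\text{-sparse}}\|x-z\|_1+\eta.
$$

The same holds with $AU$ in place of $A$.

### C. A necessary condition

**Theorem 9 (Necessity for every family of profiles).** *Let the $H_c$ satisfy (7), let the $\tilde A_c$ have independent standard Gaussian entries, and let $0<\epsilon\le1/2$. If $\mathbb P(\delta_s(AU)<1)\ge1-\epsilon$ for each orthogonal $U$, then*

$$
m\gtrsim\Psi_s+\Xi\log(1/\epsilon).
$$

*Proof.* Fix $c$, and let the columns of $U$ be the right singular vectors of $H_c$. The first row of $\tilde A_cH_cU$ has entries $\sqrt{\lambda_{c,j}}\,\zeta_j$, with independent standard Gaussian $\zeta_j$. Put

$$
\omega^2=\max_{|S|=s}\sum_{j\in S}\lambda_{c,j}\zeta_j^2.
$$

If $\delta_s(AU)<1$, then $\omega^2<2m$. Hence $\mathbb P(\omega^2\ge2m)\le\epsilon\le1/2$.

Thus $\omega$ has a median at most $\sqrt{2m}$. Its Lipschitz constant is at most $\sqrt\Xi\le\sqrt m$, so $\mathbb E\omega^2\lesssim m$ by Gaussian concentration.

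On the other hand, $\mathbb E\omega^2\ge\sum_{j\le s}\lambda_{c,j}$. For $j\ge s$, split the first $s\lfloor j/s\rfloor$ indices into $s$ equal groups and take the largest $\zeta_i^2$ in each. This gives

$$
\mathbb E\omega^2\ge s\lambda_{c,j}\,\mathbb E\max_{i\le\lfloor j/s\rfloor}\zeta_i^2\gtrsim s\lambda_{c,j}\log(\mathrm ej/s).
$$

Maximizing over $j$ and $c$ proves $m\gtrsim\Psi_s$.

Finally choose $c$ with $\lambda_{c,1}=\Xi$. Since $m\ge\Xi$,

$$
\epsilon\ge\mathbb P(\Xi\zeta_1^2\ge2m)\ge\exp(-Km/\Xi).
$$

Hence $m\gtrsim\Xi\log(1/\epsilon)$. ∎

### D. Discussion: Sufficient versus necessary

Under (4), Theorems 7 and 9 identify (5) as the universal RIP threshold for Gaussian sensing at fixed $\delta$. The proof of Theorem 9 uses only one row. So, up to a constant, the universal RIP holds as soon as no single measurement is likely to violate it.

We always have $\Psi_s\le2\Xi s\log(\mathrm eN/s)$. Thus (15) is never more demanding, up to constants, than the universal condition of [3] once $s\log(\mathrm eN/s)\ge\kappa$.

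The threshold also shows exactly which profiles attain the single-sensor count. Under (4), the right side of (5) is $\lesssim s\log(\mathrm eN/s)$ if and only if $\Xi\log(1/\epsilon)\lesssim s\log(\mathrm eN/s)$ and, for all $c$,

$$
\frac1s\sum_{j\le s}\lambda_{c,j}\lesssim\log(\mathrm eN/s),\qquad\lambda_{c,j}\lesssim\frac{\log(\mathrm eN/s)}{\log(\mathrm ej/s)}\quad(s\le j\le N).
$$

In particular, the requirement $\Xi\lesssim1$ of the universal guarantees in [2], [3] is not necessary.

The sharpness has three limits.

- If $\epsilon\le1/(2C)$ but $s+\log(1/\epsilon)<\kappa$, the two bounds differ by at most a factor $K(\log\log(16C))^2$. We do not know whether the last term of (15) can be removed.
- We do not determine the dependence on $\delta$ for each family of profiles.
- Theorem 9 concerns the universal RIP. A particular basis, or recovery without the RIP, may need fewer measurements.

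## IV. Examples

In this section $\alpha$ and $\delta$ are fixed.

### A. Diagonal sensor profiles

If $H_c=\operatorname{diag}(h_c)$, the $\lambda_{c,j}$ are the numbers $h_{c,i}^2$ in decreasing order.

*1) Profiles with local peaks.* Let $J_1,\dots,J_C$ be disjoint sets of size $b$, where $1\le b\le s$. Set $h_{c,i}^2=C$ on $J_c$, $h_{c,i}^2=0$ on the other sets $J_{c'}$, and $h_{c,i}^2=1$ elsewhere. Then (7) holds and $\Xi=C$.

The guarantee of [2] asks for $m\gtrsim C^2s\log(\mathrm eN/s)$. Both distinct-sampling guarantees of [3] ask for $m\gtrsim Cs\log(\mathrm eN/s)$, even for $U=I$. Neither shows any benefit from having several sensors. However, $\Psi_s\lesssim Cb+s\log(\mathrm eN/s)$ and $\Xi_s\le1$, so Theorem 7 needs only

$$
\frac mC\gtrsim\frac{s\log(\mathrm eN/s)}C+b+\log(2C/\epsilon).
$$

When the first term dominates, this improves [3] by a factor of order $C$ and [2] by a factor of order $C^2$.

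This example also shows that the term $\Xi\log(2\Xi)$ cannot be dropped from (15). Take Gaussian sensing, $b=1$ and $s\log(\mathrm eN/s)\le C$. The matrix $A$ has $C$ independent entries of variance $C/m$. So $\mathbb P(\delta_1(A)<1)\ge1/2$ forces $m\gtrsim C\log C$, while $\Psi_s+\kappa\Xi_s\lesssim C$.

*2) Nonoverlapping profiles.* Let $H_c$ be $\sqrt C$ times the projection onto the $c$th block of $d=N/C$ coordinates. Then $A$ is block diagonal, as in [4]. For $\kappa\le s\le d$ we have $\Psi_s\asymp Cs\log(\mathrm ed/s)$. Hence, for Gaussian sensing and $\epsilon\le1/(2C)$, the universal threshold is

$$
m/C\asymp s\log(\mathrm ed/s)+\log(1/\epsilon).
$$

The block width $d$ replaces the full dimension $N$ that appears in [3], even though the basis may mix all the blocks.

### B. Circulant sensor profiles

If $H_c$ is circulant, the $\lambda_{c,j}$ are the ordered squared moduli of its frequency response. Condition (15) depends only on these numbers. The first example therefore carries over when the sets $J_c$ are symmetric frequency bands. Giving each sensor the largest possible gain $\sqrt C$ on its own band of $b\le s$ frequencies costs only $O(b+\log(2C/\epsilon))$ additional measurements per sensor, in every sparsity basis.
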